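\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,booktabs}
\usepackage[authoryear,round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\bbE}{\mathbb{E}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calB}{\mathcal{B}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\Dn}{\mathbf{D}^{(n)}}
\newcommand{\cost}{\operatorname{cost}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\title{The Price of Adaptation for L\'evy Adaptive B-spline Regression\\ in Besov Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
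We determine how fast the posterior of the L\'evy Adaptive B-spline (LABS) regression model can contract when the joint law of the coefficient and knots of a kernel is chosen freely. Oh, Park and Lee obtained the adaptive rate $n^{-s/(2s+1)}(\log n)^2$ in Besov spaces for one such law. We show that the best adaptive rate over all laws is $(\lambda(n)/n)^{s/(2s+1)}$, where $\lambda$ is an explicit function of the tail of the hyperprior on the Poisson intensity. For the gamma hyperprior of LABS, $\lambda(n)\asymp\log\log n$. No finite L\'evy measure does better, and one with log-Cauchy tails attains this rate. The iterated logarithm remains if a non-integer smoothness is known in advance, and it also remains if an adaptive prior may depend on $n$. Among regular hyperpriors, adaptation at the exact minimax rate is possible if and only if the tail is at least as heavy as a stretched exponential.
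\end{abstract}

\section{Introduction}

A central aim of nonparametric regression is to estimate a function as accurately as if its smoothness were known. For smoothness $s$ in one dimension, the benchmark is the minimax rate $n^{-s/(2s+1)}$. Many Bayesian procedures reach it up to a logarithmic factor. It is usually unclear whether that factor comes from the proof, from the chosen hyperparameters, or from the structure of the model.

This paper answers the question for the L\'evy Adaptive B-spline (LABS) model of \citet{park}, a case of the L\'evy Adaptive Regression Kernel model of \citet{wolpert}. LABS represents a function as a sum of independent random B-splines, whose number is Poisson with a gamma distributed mean. With normal coefficients, uniform knots and hyperparameters depending on $n$, \citet{oh} proved adaptive contraction in Besov spaces at the rate $n^{-s/(2s+1)}(\log n)^2$.

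Logarithmic factors also appear in the upper bounds for other random splines \citep{belitser} and for compound Poisson priors in boundary recovery \citep{reiss}. They are present in the adaptation results for heavy-tailed coefficients of \citet{ac} and \citet{ace}. They are not intrinsic to Bayesian adaptation: \citet{hoffmann} and \citet{gao} removed them with block priors, and \citet{savva} obtained minimax or nearly minimax rates for inhomogeneous functions with hierarchical Laplace priors in white noise. In the other direction, \citet{castillo} gave a method for bounding contraction rates from below, and \citet{ckp} used it to show that the logarithm is real for certain rescaled Gaussian processes. The result closest in spirit to ours is frequentist. \citet{cai} proved that every coordinatewise estimator in a sequence model loses a logarithm when it adapts.

A comparable statement for LABS has to cover every L\'evy measure. Coefficients may then depend on knots, knots may have a singular law, and large kernels may cancel one another. We know of no earlier lower bound of this kind. Our contributions are the following.

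\begin{enumerate}
\item We prove a lower bound valid for all finite L\'evy measures. If the Poisson mean $M$ has a regular tail $\Pi(M\ge t)=e^{-\Psi(t)}$, no adaptive rate is faster than $(\lambda(n)/n)^{s/(2s+1)}$, where
\begin{equation}\label{eq:lambda}
\lambda(n)=\log\left(3+\frac{\log n}{\log(1+n/\Psi(n))}\right).
\end{equation}
\item For each such hyperprior we construct a L\'evy measure, free of $n$ and $s$, whose posterior attains this rate. The result covers all Besov parameters treated by \citet{oh}. The optimal rate under the gamma hyperprior is therefore $(\log\log n/n)^{s/(2s+1)}$.
\item For the gamma hyperprior we strengthen the lower bound in two directions. It holds at every non-integer $s$, even for a prior designed for that $s$. It also holds at almost every $s$ for priors depending on $n$.
\end{enumerate}

Section~\ref{sec:prelim} fixes the notation and the sampling model, and Section~\ref{sec:prior} describes the priors. Section~\ref{sec:results} states the results, and Section~\ref{sec:conc} discusses their scope. The proofs are in the Appendix.

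\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}
Unnumbered positive constants $c,C$ may change between occurrences. Numbered constants keep their values. We write $x\asymp y$ if $cy\le x\le Cy$, and $\log_+x=0\vee\log x$. A dyadic interval is a set $[m2^{-j},(m+1)2^{-j})\subset[0,1)$. Besides the Lebesgue norms on $[0,1]$ we use
\[
\|g\|_*:=\Big(\int_0^1 g^2\wedge1\Big)^{1/2},
\]
which satisfies the triangle inequality and is at most $\|g\|_{L^2}$.

\subsection{Model Assumptions}
The data $\Dn=(x_i,y_i)_{i=1}^n$ are independent, with
\[
x_i\sim P_X,\qquad y_i\mid x_i\sim N(f_0(x_i),\sigma_0^2).
\]
The noise level $\sigma_0>0$ is fixed and unknown. Throughout we assume:
\begin{enumerate}[label=(A\arabic*)]
\item $P_X$ has a density on $[0,1]$ with values in $[R^{-1},R]$, for some $R\ge1$.
\end{enumerate}
The loss $d_H$ is the Hellinger distance between the laws of one observation under $(f,\sigma)$ and $(f_0,\sigma_0)$. Their affinity given $x$ is
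\[
\Big(\frac{2\sigma\sigma_0}{\sigma^2+\sigma_0^2}\Big)^{1/2}\exp\Big\{-\frac{(f-f_0)^2(x)}{4(\sigma^2+\sigma_0^2)}\Big\}.
\]
Treating $\sigma\le2\sigma_0$ and $\sigma>2\sigma_0$ separately, we obtain
\begin{equation}\label{eq:hell}
d_H\asymp\|f-f_0\|_*+(|\sigma-\sigma_0|\wedge1).
\end{equation}

\subsection{Besov Space}
Let $w_{m,p}(f,t)$ be the $m$-th modulus of smoothness of $f$ in $L^p([0,1])$. For $s>0$, $0<p,q\le\infty$ and $m=\lfloor s\rfloor+1$, put
\[
\|f\|_{B^s_{p,q}}:=\|f\|_{L^p}+\big\|t^{-s}w_{m,p}(f,t)\big\|_{L^q((0,\infty),\,dt/t)}.
\]
We denote the ball of radius $F>0$ by $\calB^s_{p,q}(F)$.

\section{L\'evy adaptive B-spline priors}\label{sec:prior}

Let $S\subset\mathbb N_0$ be a finite set of degrees with maximum $\bar k$. Let $B_k(\cdot;\bxi)$ be the B-spline of degree $k$ with knots $\xi_1\le\dots\le\xi_{k+2}$ in $[-A,1+A]$, where $A>0$. We consider the priors
\begin{equation}\label{eq:prior}
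\begin{gathered}
f=\sum_{k\in S}\sum_{l=1}^{J_k}\beta_{k,l}B_k(\cdot;\bxi_{k,l}),\\
(\beta_{k,l},\bxi_{k,l})\stackrel{iid}{\sim}\pi_k,\qquad J_k\mid M_k\sim\mathrm{Poi}(M_k),\qquad M_k\sim H_k.
\end{gathered}
\end{equation}
Different degrees are independent, and $\sigma^2$ has a fixed inverse-gamma prior independent of $f$. A summand of $f$ is called an \emph{atom}. The \emph{atom laws} $\pi_k$ are arbitrary probability measures. Given $M=(M_k)$, the atoms of degree $k$ form a Poisson process with L\'evy measure $M_k\pi_k$.

For a hyperprior $H$, define
\[
\Psi(t):=-\log H([t,\infty)),\qquad \psi(t):=\frac t{\Psi(t)},\qquad \Lambda(t):=3+\frac{\log t}{\log(1+\psi(t))}.
\]
Then $\lambda=\log\Lambda\ge1$ is the function in \eqref{eq:lambda}. We call $H$ \emph{regular} if the following conditions hold for some $t_0\ge2$.
\begin{enumerate}[label=(H\arabic*)]
\item On $[t_0,\infty)$, $\psi$ is monotone, $0<\Psi(t)\le t^C$, and $\Psi(2t)\ge\Psi(t)+c$.
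\item $\lambda(u)\asymp\lambda(t)$ uniformly over $t_0\le t\le u\le t^2$.
\end{enumerate}
Table~\ref{tab} gives examples. For a gamma law, $\Psi$ is convex or concave with $\Psi(0)=0$, so $\psi$ is monotone.

\begin{table}[ht]
\centering
\begin{tabular}{lll}
\toprule
Hyperprior & $\Psi(t)$ for large $t$ & Order of $\lambda(n)$\\
\midrule
Pareto & $\vartheta\log(1+t)$ & $1$\\
Weibull, shape $\vartheta<1$ & $t^\vartheta$ & $1$\\
Intermediate & $t^{1-1/\log\log t}$ & $\log\log\log n$\\
Gamma, rate $b$ & $(b+o(1))t$ & $\log\log n$\\
Intermediate & $t\exp(\sqrt{\log t})$ & $\sqrt{\log n}$\\
Weibull, shape $\vartheta>1$ & $t^\vartheta$ & $\log n$\\
\bottomrule
\end{tabular}
\caption{Regular hyperpriors and their prices of adaptation.}\label{tab}
\end{table}

The atom law that attains the optimal rate is defined as follows. Fix $k\ge1$ and, for $x\ge0$, put
\begin{equation}\label{eq:G}
\eta(x):=\frac1{4k\,\Lambda\big(t_0\vee(1+x)^{1/k}\big)^2}+\frac1{4+\log(1+x)},\qquad
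G(x):=\exp\Big\{-\int_0^x\frac{\eta(y)}{1+y}\,dy\Big\}.
\end{equation}
Let $\gamma$ be symmetric with $\bbP(|\gamma|>x)=G(x)$, and let $t\sim U([-A,1])$ be independent of $\gamma$. Fix $\xi_2<\dots<\xi_{k+2}$ in $(1,1+A]$. We write $\pi_k^H$ for the law of $(\beta,\bxi)$ when $\xi_1=t$ and $\beta=\gamma\prod_{j=2}^{k+1}(\xi_j-t)$. By the B-spline recursion, this atom equals $\gamma(x-t)_+^k$ on $[0,1]$. If $H$ is a gamma law, the density of $\gamma$ has the log-Cauchy order $|x|^{-1}(\log|x|)^{-2}$ at infinity.

\section{Results}\label{sec:results}

\subsection{Upper and Lower Rates}
A sequence $\epsilon_n$ is an \emph{upper rate} on a class $\calB$ if, for every $C_n\to\infty$,
\[
\sup_{f_0\in\calB}\bbE_{f_0}\Pi\big(d_H>C_n\epsilon_n\mid\Dn\big)\to0.
\]
It is a \emph{lower rate} on $\calB$ if, for some $c>0$ and along a subsequence of sample sizes,
\[
\inf_{f_0\in\calB}\bbE_{f_0}\Pi\big(d_H\le c\,\epsilon_n\mid\Dn\big)\to0.
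\]
In the latter case, no sequence that is $o(\epsilon_n)$ along the subsequence is an upper rate.

\subsection{Optimal Contraction of LABS in Besov Spaces}

\begin{theorem}\label{thm:main}
Let $H$ be regular, let $H_k=H$ in \eqref{eq:prior}, and put
\[
\epsilon_n(s):=\big(\lambda(n)/n\big)^{s/(2s+1)}.
\]
\begin{enumerate}[label=(\roman*)]
\item Suppose that $\lambda$ is unbounded. Take any $S$ and any atom laws not depending on $n$. For Lebesgue almost every $s>0$, $\epsilon_n(s)$ is a lower rate on every ball $\calB^s_{p,q}(F)$, along a subsequence on which $\lambda(n)\to\infty$.
\item Take $k\ge1$, $S=\{k\}$ and $\pi_k=\pi_k^H$. Then $\epsilon_n(s)$ is an upper rate on every ball $\calB^s_{p,q}(F)$ with $(1/p-1/2)_+<s<k$.
\end{enumerate}
\end{theorem}

\begin{proof}
See Appendices~\ref{app:lower} and~\ref{app:upper}.
\end{proof}

When $\lambda$ is bounded, $\epsilon_n(s)$ is the minimax rate. Thus the theorem gives the best adaptive rate for every regular hyperprior.

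\begin{corollary}
Let $H$ be regular. There is a prior \eqref{eq:prior}, free of $n$ and with $H_k=H$, that has upper rate $n^{-s/(2s+1)}$ on $\calB^s_{\infty,\infty}(1)$ for all $s$ in some nonempty open interval if and only if
\[
H([t,\infty))\ge\exp(-t^{\vartheta})\quad\text{for some $\vartheta<1$ and all large $t$.}
\]
\end{corollary}

\begin{proof}
The condition says that $\log(1+\psi(t))\ge c\log t$ for large $t$, that is, that $\lambda$ is bounded. Apply Theorem~\ref{thm:main}(ii) if it holds and (i) if it fails.
\end{proof}

\begin{remark}
The formula has a heuristic reading. Divide $[0,1]$ into $N$ cells. At a prior cost $e^{-N}$, the hyperprior can supply about $\psi(N)$ atoms per cell. By varying the intensity, the prior can then make about $\log(1+\psi(N))$ dyadic amplitudes likely. Adaptation requires about $\log N$ amplitudes $N^{-s}$. For most of them, each cell pays the logarithm of the ratio of these two numbers.
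\end{remark}

Theorem~\ref{thm:main}(i) does not exclude tuning the prior to one value of $s$, or to the sample size. Under the gamma hyperprior, the next theorem limits both.

\begin{theorem}\label{thm:gamma}
Let $H_k=\mathrm{Gam}(\alpha_k,b_n)$, with fixed shapes $\alpha_k>0$ and rates satisfying $\inf_nb_n>0$. Then $(\log\log n/n)^{s/(2s+1)}$ is a lower rate on every ball $\calB^s_{p,q}(F)$
\begin{enumerate}[label=(\roman*)]
\item for every $s>0$ outside $\{1,\dots,\bar k\}$, if the atom laws do not depend on $n$;
\item for almost every $s>0$, if the atom laws depend on $n$ in any given way.
\end{enumerate}
\end{theorem}

\begin{proof}
See Appendix~\ref{app:gamma}.
\end{proof}

Part (ii) applies to the prior of \citet{oh} with any choice of the coefficient variance $\phi_n^2$ and the knot spacing $\delta_n$.

\section{Concluding Remarks}\label{sec:conc}

Under a gamma hyperprior, the factor $(\log n)^2$ in the known LABS rate can be reduced to $(\log\log n)^{s/(2s+1)}$ and no further. A smaller price of adaptation requires a heavier hyperprior or a departure from the structure \eqref{eq:prior}.

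The lower bounds concern the worst case over a ball, along a subsequence, and they use the finiteness of the L\'evy measure. The upper bound is for the law $\pi_k^H$, which differs from the usual LABS law in both its knots and its coefficients. Unlike \citet{oh}, we also require the design density to be bounded away from zero. We have not treated multivariate kernels, or the computational behaviour of these very heavy-tailed priors.

\appendix
\section*{Appendix}

\section{Preliminaries}

\subsection{Definitions and Notation}
Put $d:=2\bar k+2$. The lower bounds use the functions
\[
f_{N,a}(x):=2a\cos(\pi dNx),\qquad N\in\mathbb N,\quad 0<a\le1.
\]
Since $w_{m,p}(f_{N,a},t)\le Ca(1\wedge Nt)^m$, we have
\begin{equation}\label{eq:norm}
\|f_{N,a}\|_{B^s_{p,q}}\le CaN^s.
\end{equation}
For a \emph{cell} $I=[m/N,(m+1)/N)$ and $z\in U:=(0,1/(5d))$, define
\[
T_{I,z}(f):=2^{1-d}\sum_{l=0}^{d-1}(-1)^l\binom{d-1}{l}f\Big(\frac{m+z+l/d}{N}\Big).
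\]
This functional vanishes on polynomials of degree at most $\bar k$, and hence on atoms with no knot in $I$. Its weights have absolute sum one, and $T_{I,z}(f_{N,a})=2a\cos(\pi dz)\in[3a/2,2a]$.

Put $c_1:=|U|/8$ and $c_2:=(c_1/8)^{1/2}$. Let $\calA_I$ be the event that some polynomial $P$ of degree at most $\bar k$ satisfies
\[
\int_I(f-P-f_{N,a})^2\wedge1<c_1a^2/N.
\]
It depends only on the atoms with a knot in $I$. On $\calA_I$, the subset of $I$ where $|f-P-f_{N,a}|>a/2$ has measure at most $|U|/(2N)$. Consequently,
\begin{equation}\label{eq:half}
\text{on }\calA_I,\quad T_{I,z}(f)\in[a,3a]\ \text{ for at least half of the }z\in U.
\end{equation}

Let $\mu(D)$ be the expected number of knots in $D$ under $\pi_k$, summed over $k\in S$. The total mass of $\mu$ is at most $d|S|$. With $K:=4d|S|$, call a cell \emph{light} if $\mu(I)\le K/N$. At least $3N/4$ cells are light.

Finally, for a finite family $\mathcal I$ of intervals and $L\ge1$, define
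\[
\cost_L(\mathcal I):=\sum_{I\in\mathcal I}\Big(1+\log_+\frac1{L|I|}\Big).
\]

\subsection{Marginal Likelihood}
Let $\mathcal L_n$ be the likelihood ratio of $(f,\sigma)$ against the truth. The next lemma follows the arguments of \citet[Lemma 8.1]{ggv} and \citet[Lemma 1]{castillo}.

\begin{lemma}\label{lem:evidence}
(a) Let $\epsilon\to0$ with $n\epsilon^2\ge\log n$. For a set $\mathcal G$ of functions with $\Pi(\mathcal G)>0$, put $Q:=\sum_i\int(f-f_0)^2(x_i)\,\Pi(df\mid\mathcal G)$. With probability tending to one, uniformly in $f_0$,
\[
\int\mathcal L_n\,d\Pi\ge\Pi(\mathcal G)\,e^{-C(n\epsilon^2+Q)}.
\]
(b) There is a constant $C_0$, not depending on the prior for $f$, with the following property. Suppose that along a sequence of sample sizes $\Pi(f=0)\ge c$, $a\to0$, $na^2\ge\log n$, and
\[
\Pi(\|f-f_{N,a}\|_*\le c_2a)\le e^{-C_0na^2}.
\]
Then $\bbE_{f_{N,a}}\Pi(d_H\le c'a\mid\Dn)\to0$ for some $c'>0$.
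\end{lemma}

\begin{proof}
Restrict the prior to $\mathcal G\times\{|\sigma-\sigma_0|\le\epsilon\}$. The second factor has mass at least $c\epsilon\ge e^{-n\epsilon^2}$. Given the design, the average of $\log\mathcal L_n$ under the normalised restriction has mean at least $-C(n\epsilon^2+Q)$ and variance at most $C(n\epsilon^2+Q)$. The inequalities of Jensen and Chebyshev give (a).

For (b), take $\mathcal G=\{0\}$ and $\epsilon=a$, so that $Q\le4na^2$. The integral of $\mathcal L_n$ over any set has expectation equal to the prior mass of that set. Choose $C_0>5C$ and use \eqref{eq:hell}.
\end{proof}

\section{Auxiliary Lemmas}

The first lemma reduces a small-ball bound to a bound for one cell. We use the generalised H\"older inequality of \citet{finner} in the following form. If events $E_1,\dots,E_m$ are functions of independent random elements, and each element enters at most $d$ events, then $\bbP(\bigcap_iE_i)\le\prod_i\bbP(E_i)^{1/d}$.

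\begin{lemma}\label{lem:local}
If $\Pi(\calA_I\mid M)\le\delta\le1$ for at least $N/4$ cells, then
\[
\Pi(\|f-f_{N,a}\|_*\le c_2a\mid M)\le2^N\delta^{N/(8d)}.
\]
\end{lemma}

\begin{proof}
If $\|f-f_{N,a}\|_*\le c_2a$, then $\calA_I$ fails in at most $N/8$ cells. It therefore holds in at least $N/8$ of the given cells, and these can be chosen in at most $2^N$ ways. Classify the atoms by the set of cells containing their knots. Given $M$, the classes are independent Poisson processes, and each enters at most $d$ of the events $\calA_I$. Finner's inequality completes the proof.
\end{proof}

The second lemma is the source of the denominator in \eqref{eq:lambda}. It counts the amplitudes that a compound Poisson variable can favour as its intensities vary, allowing for all cancellations.

\begin{lemma}\label{lem:amp}
Let $\nu_1,\dots,\nu_r$ be measures on $\bbR$ with $\sum_k\nu_k(\bbR)\le W$. For $u\in[0,1]^r$, let $T_u$ be compound Poisson with L\'evy measure $\sum_ku_k\nu_k$. For $0<\delta<1$,
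\[
\#\Big\{a\in2^{\mathbb Z}:\sup_u\bbP(a\le T_u\le3a)>\delta\Big\}\le C\delta^{-3r-2}\log(1+W),
\]
where $C$ depends only on $r$.
\end{lemma}

\begin{proof}
The set is empty if $W\le\delta$. Otherwise $\log(2+W)\le C\delta^{-1}\log(1+W)$, so a bound $C\delta^{-3r-1}\log(2+W)$ suffices.

The function $V_k(a):=1+\int(1\wedge|x|/a)\,d\nu_k$ is nonincreasing, with values in $[1,1+W]$. Let $v_k$ be the largest power of two not exceeding $V_k(a)$, and group the values $a\in2^{\mathbb Z}$ by the vector $(v_k)$. There are at most $1+r\log_2(1+W)$ groups, each a run of consecutive powers of two. Fix a group and discard its two smallest members, if it has them. The remaining members satisfy $V_k(a/4)\le2V_k(a)$. From $1\wedge y\le\mathbf 1\{y>1/4\}+\frac14(1\wedge4y)$ we then get
\[
v_k\le V_k(a)\le2+2\nu_k(|x|>a/4).
\]

Suppose that $\bbP(a\le T_u\le3a)>\delta$. We apply the elementary argument behind the Kolmogorov--Rogozin inequality. One of the half-lines $\{\pm x>a/4\}$ has mass $m\ge u_k\nu_k(|x|>a/4)/2$ under $u_k\nu_k$. Condition on all other jumps, and on an infinite sequence of sizes for the jumps in this half-line. At most eight values of their Poisson count put $T_u$ in $[a,3a]$, and each has probability at most $m^{-1/2}$. Hence $m\le64\delta^{-2}$, and $u$ lies in the box
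\[
\{u\in[0,1]^r:u_kv_k\le C\delta^{-2}\text{ for all }k\}.
\]

Choose a $2$-Lipschitz function $\varphi$ with $\mathbf 1_{[1,3]}\le\varphi\le\mathbf 1_{(1/2,4)}$. An extra jump $x$ changes $\varphi(T_u/a)$ by at most $2(1\wedge|x|/a)$, so
\[
|\bbE\varphi(T_u/a)-\bbE\varphi(T_{u'}/a)|\le4\sum_k|u_k-u_k'|v_k.
\]
The box has a net of $C\delta^{-3r}$ points $u'$, common to the whole group, that makes the right-hand side at most $\delta/2$. Since $\sum_a\varphi(x/a)\le3$, each net point satisfies $\bbE\varphi(T_{u'}/a)>\delta/2$ for at most $6/\delta$ values of $a$. Each group thus contributes at most $C\delta^{-3r-1}$ values.
\end{proof}

The third lemma is a graded version of the adaptive partitions of \citet{birman}; see also \citet{birge}. We include a proof of the form we need.

\begin{lemma}\label{lem:part}
Let $f_0\in\calB^s_{p,q}(F)$ with $(1/p-1/2)_+<s<k$. Let $N\ge2$ be a power of two, and put $\tau:=N^{-s-1/2}$. There are a partition of $[0,1)$ into consecutive dyadic intervals $I_1,\dots,I_m$ and polynomials $P_i$ of degree at most $k$ such that
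\begin{enumerate}[label=(\alph*)]
\item $N^{-C}\le|I_i|\le1/N$ and $\cost_N(\{I_i\})\le CN$;
\item the lengths of adjacent intervals differ by a factor of at most two;
\item $\|f_0-P_i\|_{L^2(I_i\cup I_{i+1})}\le\tau$, where $I_{m+1}=\emptyset$.
\end{enumerate}
\end{lemma}

\begin{proof}
We may assume $p\le2$. Put $\chi:=p(s+1/2)-1>0$. For dyadic $D$, let $\tilde D$ be its concentric fivefold dilation intersected with $[0,1]$. Let $e(D)$ be the distance in $L^2(\tilde D)$ from $f_0$ to the polynomials of degree at most $k$, and let $P_D$ be a best such approximation in $L^p(\tilde D)$. Whitney's theorem in its summed form \citep{devore} states that
\[
\sum_{|D|=2^{-j}}\|f_0-P_D\|^p_{L^p(\tilde D)}\le Cw_{k+1,p}(f_0,2^{-j})^p.
\]
The right-hand side is at most $C2^{-jsp}$. Put $g_j:=\sum_{|D|=2^{-j}}P_D\mathbf 1_D$. For $|D|=2^{-j}$, write
\[
f_0-P_D=(g_j-P_D)+\sum_{i\ge j}(g_{i+1}-g_i)\quad\text{on }\tilde D.
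\]
On an interval of length $2^{-i}$, polynomials satisfy $\|P\|_{L^2}^p\le C2^{i(1-p/2)}\|P\|_{L^p}^p$. As $p\le2$, it follows that $\sum_{|D|=2^{-j}}\|g_{i+1}-g_i\|^p_{L^2(\tilde D)}\le C2^{-i\chi}$. The terms $g_j-P_D$ satisfy the same bound with $i=j$. Summing the geometric series in $\ell^p$ gives
\begin{equation}\label{eq:whit}
\sum_{|D|=2^{-j}}e(D)^p\le C2^{-j\chi}.
\end{equation}

Starting from $[0,1)$, bisect $D$ whenever $|D|>1/N$ or $e(D)>\tau$. Since $\tau^{-p}=N^{1+\chi}$, \eqref{eq:whit} shows that at most $CN2^{-l\chi}$ final intervals have length $2^{-l}/N$. This proves (a).

Suppose that adjacent final intervals satisfy $|I'|\le|I|/4$. The parent $D$ of $I'$ then has $|D|\le1/N$ and $\tilde D\subset\tilde I$. So $e(D)\le\tau$, and $D$ would not have been bisected. This proves (b). In particular $I_{i+1}\subset\tilde I_i$, which gives (c).
\end{proof}

\section{Proof of Theorem~\ref{thm:main}(i)}\label{app:lower}

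\begin{proposition}\label{prop:lower}
There are $c_3,c_4>0$ such that, whenever $N$ and $\ell:=\lambda(N)$ are large,
\[
\Pi(\|f-f_{N,a}\|_*\le c_2a)\le e^{-c_4N\ell}
\]
for all $a\in\{1,\frac12,\frac14,\dots\}$ with at most $C\ell e^{-c_3\ell/2}\log N$ exceptions.
\end{proposition}

\begin{proof}
By (H1), $\ell\le C\log N$. By (H2), we can therefore fix $c_3>0$ such that $e^{c_3\ell}\le\sqrt N$ and $\lambda(t)\ge c_3\ell$ on $[\sqrt N,N^2]$. On that interval,
\[
\log(1+\psi(t))\le\omega:=4e^{-c_3\ell}\log N.
\]
Put $W:=\ell(e^\omega-1)$. Then $WN\in[\sqrt N,N^2]$, so
\[
\Psi(WN)\ge N\ell,\qquad\log(1+KW)\le K\ell\omega.
\]

Let $r=|S|$, and let $I$ be a light cell. Given $M=WNu$ with $u\in[0,1]^r$, the variable $T_{I,z}(f)$ has the form considered in Lemma~\ref{lem:amp}, with total mass at most $KW$. Say that $I$ \emph{favours} $a$ if $\Pi(\calA_I\mid M)>4\delta$ for some $M\in[0,WN]^r$. By \eqref{eq:half}, we then have $\Pi(a\le T_{I,z}(f)\le3a\mid M)>\delta$ for a proportion at least $\delta$ of the $z\in U$. Integrating Lemma~\ref{lem:amp} over $z$ shows that $I$ favours at most $C\delta^{-3r-3}\ell\omega$ values of $a$.

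Call $a$ exceptional if more than $N/2$ light cells favour it, and take $\delta=e^{-c_3\ell/(6r+6)}$. The number of exceptional values is then as stated. For any other $a$, Lemma~\ref{lem:local} applies to every $M\in[0,WN]^r$. Hence
\[
\Pi(\|f-f_{N,a}\|_*\le c_2a)\le2^N(4\delta)^{N/(8d)}+re^{-N\ell}\le e^{-c_4N\ell}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(i)]
Choose integers $N_j\to\infty$ with $\ell_j:=\lambda(N_j)\ge j$. For $s>0$ and $i\in\mathbb N$, put $a_j:=2^{-\lceil s\log_2N_j\rceil-i}$. For fixed $i$, the set of $s$ for which $a_j$ is exceptional for $N_j$ has measure at most $C\ell_je^{-c_3\ell_j/2}$. These bounds are summable. By the Borel--Cantelli lemma, for almost every $s$ and every $i$, only finitely many $a_j$ are exceptional.

Fix such an $s$ and a ball $\calB^s_{p,q}(F)$. By \eqref{eq:norm}, the ball contains every $f_{N_j,a_j}$ if $i$ is large. Put $n_j:=\lfloor c_4N_j\ell_j/(C_0a_j^2)\rfloor$. Then $n_j\asymp N_j^{2s+1}\ell_j$, so $\lambda(n_j)\asymp\ell_j$ by (H2), and $a_j\asymp\epsilon_{n_j}(s)$. Since $\Pi(f=0)>0$, Lemma~\ref{lem:evidence}(b) gives the result.
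\end{proof}

\section{Proof of Theorem~\ref{thm:main}(ii)}\label{app:upper}

In this section $f(x)=\sum\gamma(x-t)_+^k$. Given $M$, the pairs $(t,\gamma)$ form a Poisson process with total intensity $M$. All constants are uniform over the given Besov ball.

\begin{lemma}\label{lem:G}
(a) The function $(1+x)^{1/2}G(x)$ is nondecreasing, and $\bbE[|\gamma|\mathbf 1\{|\gamma|\le x\}]\le2xG(x)$.

(b) The density $\eta(|x|)G(|x|)/(2+2|x|)$ of $\gamma$ is at least $(2+|x|)^{-C}$. On any range $N^{c'}\le x\le N^{C'}$, we have $\eta(x)\ge\Lambda(N)^{-C}$ for large $N$.

(c) Let $N$ be large, $B:=N^{k-s}$, and $M^*:=t_0\vee N\min\{\psi(N),1/G(B)\}$. Then $H([M^*,2M^*])\ge e^{-CN}$, and
\begin{equation}\label{eq:M}
c/\Lambda(N)\le MG(B)/N\le2\qquad\text{for }M\in[M^*,2M^*].
\end{equation}
\end{lemma}

\begin{proof}
The monotonicity in (a) holds because $\eta\le1/2$, and it implies $\int_0^xG\le2xG(x)$. Part (b) follows from (a), \eqref{eq:G} and (H2).

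For (c), let $\omega$ be the maximum of $\log(1+\psi)$ on $[t_0,N]$. By monotonicity, $\omega\le C+\log(1+\psi(N))$. Substitute $v=k^{-1}\log(1+y)$ in \eqref{eq:G}. As $1+B\le N^k$, the first term of $\eta$ contributes at most $\frac14\int_0^\infty(1\wedge\omega^2v^{-2})\,dv=\omega/2$ to $-\log G(B)$. Integrating the second term as well, we obtain
\[
1/G(B)\le C(1+\psi(N))^{1/2}\log N.
\]
Together with $y/\sqrt{1+y}\ge\log(1+y)$, this proves \eqref{eq:M}.

Next, $\Psi(t_0\vee N\psi(N))\le CN$. This is clear if $\psi$ has a finite positive limit, or if $N\psi(N)<t_0$. In the remaining cases, monotonicity gives $\psi(N\psi(N))\ge\psi(N)$, which suffices. Finally, (H1) gives $H([M^*,2M^*])\ge ce^{-\Psi(M^*)}$.
\end{proof}

\begin{proposition}\label{prop:mass}
For large powers of two $N$,
\[
\Pi(\|f-f_0\|_{L^2}\le CN^{-s})\ge e^{-CN\lambda(N)}.
\]
\end{proposition}

\begin{proof}
By Lemma~\ref{lem:G}(c), it suffices to prove the bound given $M\in[M^*,2M^*]$. Take $I_i$, $P_i$ and $\tau$ from Lemma~\ref{lem:part}, and put $I_0:=[-A,0)$. Let $Q_i$ be the polynomial $\sum\gamma(x-t)^k$, summed over the atoms with $t\in I_0\cup\dots\cup I_i$. For $i\ge1$, put
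\[
B_i:=\tau|I_i|^{-k-1/2}=B(N|I_i|)^{-k-1/2}\in[B,N^C].
\]
With $C_1$ a large constant, consider the events
\[
E_0:=\{\|Q_0-P_1\|_{L^2(I_1)}\le\tau\},\qquad
E_i:=\Big\{\|Q_i-P_i\|_{L^2(I_i)}\le\tau,\ \sum_{t\in I_i}|\gamma|\le C_1B_i\Big\}.
\]
Polynomial norms on adjacent intervals of comparable length are equivalent. So, by Lemma~\ref{lem:part}(b,c), the event $E_{i-1}$ implies
\begin{equation}\label{eq:step}
\|Q_{i-1}-P_i\|_{L^2(I_i)}\le C\tau,
\end{equation}
where $C$ depends only on $k$. On $I_i$ we have $|f-Q_{i-1}|\le|I_i|^k\sum_{t\in I_i}|\gamma|$. Thus $\bigcap_iE_i$ implies $\|f-f_0\|_{L^2}\le C\tau\sqrt m\le CN^{-s}$.

We bound the probability of $E_i$, $i\ge1$, given earlier atoms that satisfy $E_{i-1}$. Put $c_0:=1/(2k+2)$. Call an atom with $t\in I_i$ small if $|\gamma|\le c_0B_i$, and large otherwise. The two kinds are independent. By \eqref{eq:M} and Lemma~\ref{lem:G}(a), the large atoms have total intensity at most $C$, and the small atoms satisfy $\sum|\gamma|\le CB_i$ with probability at least $1/2$. Fix such small atoms.

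Cut $I_i$ into $2k+1$ equal pieces, and take points $z_0,\dots,z_k$ in the odd-numbered pieces. The polynomials $(x-z_j)^k$ form a basis, so
\[
P_i-Q_{i-1}-\sum_{\rm small}\gamma(x-t)^k=\sum_{j=0}^k\gamma_j^*(x-z_j)^k.
\]
By \eqref{eq:step}, scaling and compactness, $|\gamma_j^*|\le CB_i$. The event $E_i$ occurs if there are exactly $k+1$ large atoms, at such points $z_j$, with coefficients within $2c_0B_i$ of the corresponding $\gamma_j^*$. For each $j$, the admissible large coefficients form a set of measure at least $2c_0B_i$ inside $\{c_0B_i<|\gamma|\le CB_i\}$. By Lemma~\ref{lem:G}(a,b), this set has probability at least $c\Lambda(N)^{-C}G(B)(B/B_i)^{1/2}$. Integrating over the $z_j$ and using \eqref{eq:M}, we find that the conditional probability of $E_i$ is at least
\[
c\Big\{M|I_i|\,\Lambda(N)^{-C}G(B)(B/B_i)^{1/2}\Big\}^{k+1}\ge\big(N|I_i|/\Lambda(N)\big)^{C}.
\]

For $E_0$, split the process on $I_0$ into independent parts with parameters $M-1$ and $1$ in place of $M$. With probability at least $e^{-2N}/2$, the first part has no coefficient above $B$ in absolute value and satisfies $\sum|\gamma|\le8NB$. The coefficients of $P_1$ are at most $N^C$, because the Besov ball is bounded in $L^2$ and $|I_1|\ge N^{-C}$. So $E_0$ occurs if the second part consists of $k+1$ atoms in the odd-numbered pieces of $I_0$, with coefficients within $c\tau$ of prescribed values of size at most $N^C$. By Lemma~\ref{lem:G}(b), this has probability at least $N^{-C}$.

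Multiplying these bounds and using Lemma~\ref{lem:part}(a) completes the proof.
\end{proof}

The number of atoms can be far larger than $n\epsilon_n^2$, and the coefficients have no moments. We therefore construct tests directly, without a covering argument.

\begin{proposition}\label{prop:test}
Let $N\le L$ be powers of two with $L\to\infty$ and $L\le n^{1-c}$. Put $\epsilon:=(L/n)^{1/2}$, and suppose that $N^{-s}\le\epsilon$. There are tests $\phi$ such that, uniformly in $f_0$,
\[
\bbE_{f_0}\phi\to0,\qquad\int_{d_H>C\epsilon}\bbE_{f,\sigma}(1-\phi)\,d\Pi\le Ce^{-cL}.
\]
\end{proposition}

\begin{proof}
We take $\phi$ to be the maximum of three tests. In this proof, cells have length $1/L$.

\emph{Step 1: large intensities.}
Let $Y_I$ be the average of $y_i-f_0(x_i)$ over the design points in the last third of the cell $I$. Call $I$ \emph{quiet} if there is such a point and $|Y_I|<K_0\epsilon$. The first test rejects if fewer than $3L/4$ cells are quiet. With probability tending to one, every last third contains at least $n/(6RL)$ points. Under the truth, the $Y_I$ are then conditionally independent centred normals with variance at most $6R\sigma_0^2\epsilon^2$. The type I error thus tends to zero for a large constant $K_0$.

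Put $B':=K_0\epsilon(3L)^k$, and suppose that $MG(B')\ge9(1+A)L$. Draw $f$ from the prior given $M$, and generate the data from it. Fix the design, the noise and $\sigma$, and reveal the atoms from left to right. With probability at least $1-e^{-3}$, the first third of $I$ contains an atom with $|\gamma|>B'$. Reversing the sign of the first such atom preserves the law and changes $Y_I$ by at least $2K_0\epsilon$. So, given the earlier atoms, $I$ is quiet with probability at most $e^{-3}+1/2<0.6$. Comparison with a binomial variable gives
\[
\int\bbE_{f,\sigma}(1-\phi)\,\Pi(df,d\sigma\mid M)\le e^{-cL}.
\]

\emph{Step 2: a sieve for the remaining intensities.}
Suppose that $MG(B')<9(1+A)L$. We claim that, with prior probability at least $1-3e^{-L}$, there is a piecewise polynomial $g$ of degree at most $k$ on a partition $\mathcal I$ such that
\begin{equation}\label{eq:sieve}
\cost_L(\mathcal I)\le K_1L,\qquad\|f-f_0-g\|_{L^2}\le K_1\epsilon.
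\end{equation}
Atoms with $t<0$ are polynomials on $[0,1]$ and need no treatment.

Let $Z_I$ be the sum of $|\gamma|/B'$ over the atoms with $t\in I$ and $|\gamma|\le B'$. The Poisson exponential formula and Lemma~\ref{lem:G}(a) give $\bbE\exp(\sum_IZ_I)\le e^{CL}$. Hence $\sum_IZ_I\le CL$ outside an event of probability $e^{-L}$. Cut $I$ into $z_I$ equal pieces, where $z_I$ is the smallest power of two with $z_I\ge1\vee Z_I^{2/3}$. These pieces cost $z_I(1+\log z_I)\le C(1+Z_I)$.

On a piece $D$, the sum of all atoms with $|\gamma|\le B'$ differs from a polynomial by at most $|D|^k\sum|\gamma|$, the last sum being over those with $t\in D$. The squared $L^2(I)$ error is therefore at most
\[
(B'Z_I)^2(Lz_I)^{-2k-1}\le C\epsilon^2/L.
\]
Refine this partition by that of Lemma~\ref{lem:part}, on which $f_0$ is approximated within $CN^{-s}$. Both partitions are dyadic, so each interval of the refinement belongs to one of them. The cost is still at most $CL$.

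Outside an event of probability $e^{-L}$, at most $CL$ atoms have $t\in[0,1]$ and $|\gamma|>B'$. Their knots are independent and uniform. Insert them as breakpoints one at a time. A knot at distance $\Delta$ from the existing breakpoints adds at most $2+\log_+(1/(L\Delta))$ to the cost. Conditionally on the past, $\bbP(L\Delta\le u)\le Cu$, so the exponential of half the increment has bounded expectation. The total increment is thus at most $CL$ outside an event of probability $e^{-L}$. This proves \eqref{eq:sieve}.

\emph{Step 3: a test for the function.}
Let $\mathcal V$ consist of the functions
\[
v=\sum_{D\in\mathcal D}u_D(n|D|)^{-1/2}\mathbf 1_D,\qquad u_D\in\mathbb Z,
\]
where $\mathcal D$ is a family of disjoint dyadic intervals, subject to
\[
\cost_L(\mathcal D)\le K_2L,\qquad |v|\le1,\qquad n\|v\|_{L^2}^2=\sum_Du_D^2\ge K_3L.
\]
The constants $K_2,K_3,K_4$ are chosen in this order.

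Suppose that \eqref{eq:sieve} holds, $\sigma\le2\sigma_0$, and $\|f-f_0\|_*\ge K_4\epsilon$. By Markov's inequality for polynomials, each $I\in\mathcal I$ contains a dyadic $D$ with $|D|\ge c|I|$ on which $g$ has constant sign and $|g|\ge\frac12\sup_I|g|$. These intervals have total cost at most $K_2L$ for a suitable $K_2$. Give $u_D$ the sign of $g$ and the modulus $\lfloor(n|D|)^{1/2}(1\wedge\frac12\sup_I|g|)\rfloor$. Then
\[
vg\ge0,\qquad|v|\le1\wedge|g|,\qquad n\|v\|_{L^2}^2\ge cn\|g\|_*^2-K_1L.
\]
So $v\in\mathcal V$ once $K_4$ is large relative to $K_3$.

For $Z\sim N(0,1)$, the function $m_\sigma(z):=\bbE\tanh(z+\sigma Z)$ is odd and $1$-Lipschitz. It satisfies $m_\sigma(z)\ge c(z\wedge1)$ for $z\ge0$ and $\sigma\le2\sigma_0$. Hence, for some $c_5>0$ and large $K_3$,
\[
\int v\,m_\sigma(f-f_0)\,dP_X\ge3c_5\|v\|_{L^2}^2-RK_1\epsilon\|v\|_{L^2}\ge2c_5\|v\|_{L^2}^2.
\]
The second test rejects if $\sum_iv(x_i)\tanh(y_i-f_0(x_i))\ge c_5n\|v\|_{L^2}^2$ for some $v\in\mathcal V$. The summands are bounded by one, and their total variance is at most $Rn\|v\|_{L^2}^2$. For a single $v$, Bernstein's inequality bounds both errors by $\exp(-c_6\sum_Du_D^2)$, with $c_6$ independent of $K_3$. In particular, the type II error is at most $e^{-cL}$.

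Summing over all dyadic intervals, we have $\sum_De^{-2\cost_L(\{D\})}\le\sum_j2^j(1\wedge L^24^{-j})\le3L$. The number of admissible families $\mathcal D$ is therefore at most
\[
e^{2K_2L}\prod_D\big(1+e^{-2\cost_L(\{D\})}\big)\le e^{(2K_2+3)L}.
\]
The type I error is then at most
\[
e^{(2K_2+3)L}\,e^{-c_6K_3L/2}\Big(\sum_{u\in\mathbb Z}e^{-c_6u^2/2}\Big)^{K_2L},
\]
which tends to zero for large $K_3$.

\emph{Step 4: a test for the variance.}
Under $(f,\sigma)$, the statistic $n^{-1}\sum_i\exp\{-(y_i-f_0(x_i))^2\}$ has mean
\[
h(f,\sigma)=(1+2\sigma^2)^{-1/2}\int\exp\Big\{-\frac{(f-f_0)^2}{1+2\sigma^2}\Big\}\,dP_X.
\]
Note that $0\le h(f_0,\sigma)-h(f,\sigma)\le R\|f-f_0\|_*^2$. For large $n$, it follows that $|h(f,\sigma)-h(f_0,\sigma_0)|\ge2\epsilon$ if $\sigma>2\sigma_0$. The same holds if $\|f-f_0\|_*<K_4\epsilon$ and $|\sigma-\sigma_0|\ge K_5\epsilon$, with $K_5$ large. The third test rejects if the statistic differs from $h(f_0,\sigma_0)$ by more than $\epsilon$. By Hoeffding's inequality, its errors are at most $2e^{-2L}$.

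By \eqref{eq:hell}, Steps 3 and 4 cover every $(f,\sigma)$ that satisfies \eqref{eq:sieve} and $d_H>C\epsilon$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(ii)]
Write $\epsilon_n=\epsilon_n(s)$, and take a power of two $N\asymp(n/\lambda(n))^{1/(2s+1)}$. Then $N^{-s}\asymp\epsilon_n$, and $N\lambda(N)\asymp n\epsilon_n^2$ by (H2). Given $C_n\to\infty$, choose a power of two $L$ such that $L/(n\epsilon_n^2)$ tends to infinity and is $o(C_n^2\wedge\log n)$.

Apply Lemma~\ref{lem:evidence}(a) to the ball in Proposition~\ref{prop:mass}, for which $\bbE Q\le Cn\epsilon_n^2=o(L)$. By Markov's inequality, for each fixed $c'>0$ we have $\int\mathcal L_n\,d\Pi\ge e^{-c'L}$ with probability tending to one. Proposition~\ref{prop:test} now gives
\[
\bbE_{f_0}\Pi\big(d_H>C(L/n)^{1/2}\mid\Dn\big)\le o(1)+Ce^{-(c-c')L},
\]
uniformly in $f_0$. Take $c'<c$ and note that $(L/n)^{1/2}=o(C_n\epsilon_n)$.
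\end{proof}

\section{Proof of Theorem~\ref{thm:gamma}}\label{app:gamma}

Appendix~\ref{app:lower} fixed $N$ and varied $a$. We now let the two vary together.

\begin{proposition}\label{prop:gamma}
Let the $H_k$ be as in Theorem~\ref{thm:gamma}, and fix $\kappa\in\bbR\setminus\{0,\dots,\bar k\}$. Let $a_*>0$, let $\ell$ be a large integer, and put $\rho:=2^{-\ell}$. For $j\ge0$, write $N=2^j$ and $a=a_*2^{-\kappa j}$. Apart from at most $C\ell/\rho$ values of $j$, whenever $a\le\rho$,
\[
\Pi(\|f-f_{N,a}\|_*\le c_2a)\le e^{-c_7N\ell}.
\]
The constants and the threshold for $\ell$ do not depend on $a_*$, $n$ or the atom laws. The exceptional set does not depend on $b_n$.
\end{proposition}

\begin{proof}
\emph{Step 1: exceptional scales.}
For knots $t\le t'$ of an atom, let $\sum_{m=0}^{\bar k}q_m(x-t)^m$ be its polynomial piece just to the right of $t'$ minus its piece just to the left of $t$. Call the atom \emph{resonant} at $j$ if, for some $t,t'$ and $m$,
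\[
N(t'-t)\in[\rho^2,1]\qquad\text{or}\qquad|q_m|N^{-m}/a\in[\rho^2,\rho^{-\bar k-1}].
\]
Since $\kappa\ne m$, each atom is resonant at no more than $C\ell$ values of $j$. Hence, with at most $C\ell/\rho$ exceptions,
\begin{equation}\label{eq:res}
\sum_{k\in S}\pi_k(\text{resonant at }j)\le\rho.
\end{equation}

Cut each cell into $1/\rho$ equal subcells, and call a subcell $D$ \emph{heavy} if $\mu(D)>2K|D|$. Let $X_j$ equal $\mu(D)/|D|$ on each dyadic $D$ of length $2^{-j}$, and put $v_j:=\int_0^1X_j\wedge K$. By Jensen's inequality, every cell contributes a nonnegative amount to $v_j-v_{j+\ell}$. A light cell $I$ contributes $\int_I(X_{j+\ell}-K)_+$, which is at least half the $\mu$-mass of its heavy subcells. The sum $\sum_j(v_j-v_{j+\ell})$ telescopes and is at most $K\ell$. So, with at most $K\ell/\rho$ further exceptions,
\begin{equation}\label{eq:heavy}
\mu(\text{heavy subcells of light cells})\le2\rho.
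\end{equation}

\emph{Step 2: clean cells.}
Fix $j$ satisfying \eqref{eq:res} and \eqref{eq:heavy}, and condition on $M$ with $\max_kM_k\le N\ell$. Call a light cell $I$ \emph{clean} if
\begin{enumerate}[label=(\alph*)]
\item at most $1/\rho$ atoms have a knot in $I$, and none of them is resonant;
\item no knot lies in a heavy subcell of $I$, or in its first or last subcell;
\item no two different atoms have knots in the same or in adjacent subcells of $I$.
\end{enumerate}
Atoms with a knot in a set $D$ have intensity at most $N\ell\mu(D)$. Summed over the light cells, the probabilities of violating (a) or (b) total at most $CN\ell\rho$. The probabilities of violating (c) through subcells that are not heavy total at most $N(3/\rho)(2K\ell\rho)^2$. Thus at least $N/4$ cells are clean with probability at least $1-C\ell^2\rho$.

\emph{Step 3: $\calA_I$ fails in a clean cell.}
Let $t$ and $t'$ be the first and last knots in $I$ of one atom. By (a), $t'-t<\rho^2/N$. By (b) and (c), the interval $(t-\rho/N,t'+\rho/N)$ lies in $I$ and contains no knot of another atom. Hence, for any polynomial $P$ of degree at most $\bar k$, the function $f-P$ is a polynomial on each of $(t-\rho/N,t)$ and $(t',t'+\rho/N)$. The two polynomials differ by $\sum_mq_m(x-t)^m$.

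Suppose that $|q_m|N^{-m}>a\rho^{-\bar k-1}$ for some such atom and some $m$. Then $|q_m|(\rho/N)^m>a/\rho$. By the equivalence of polynomial norms, $|f-P|\ge ca/\rho$ on an interval of length $c\rho/N$. Since $a\le\rho$ and $\rho$ is small,
\[
\int_I(f-P-f_{N,a})^2\wedge1\ge\frac{ca^2}{\rho N}>\frac{c_1a^2}N.
\]
So $\calA_I$ fails.

Otherwise, (a) gives $|q_m|N^{-m}<a\rho^2$ for all these atoms and all $m$. The intervals $[t,t']$ have total length at most $\rho/N$. On the rest of $I$, $f$ is within $(\bar k+1)a\rho$ of a single polynomial. Therefore $|T_{I,z}(f)|<a$ for all $z\in U$ outside a set of measure $\rho$. By \eqref{eq:half}, $\calA_I$ fails again.

Lemma~\ref{lem:local} and the exponential tail of the gamma law now give
\[
\Pi(\|f-f_{N,a}\|_*\le c_2a)\le2^N(C\ell^2\rho)^{N/(8d)}+Ce^{-cN\ell}\le e^{-c_7N\ell}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gamma}]
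In both parts, $\Pi(f=0)\ge\prod_k\{b_n/(1+b_n)\}^{\alpha_k}\ge c$.

(i) Take $\kappa=s$. By \eqref{eq:norm}, we can fix $a_*$ so small that every $f_{N,a}$ lies in the ball. For each large $\ell$, choose a non-exceptional $j\in[4^\ell,2\cdot4^\ell]$, and put $n:=\lfloor c_7N\ell/(C_0a^2)\rfloor$. Then $a\le\rho$, $\ell\asymp\log\log n$, and $a\asymp(\ell/n)^{s/(2s+1)}$. Apply Lemma~\ref{lem:evidence}(b).

(ii) For each $n$, apply Proposition~\ref{prop:gamma} to the $n$-th prior with
\[
\kappa=-\tfrac12,\qquad\ell=\lfloor\tfrac12\log_2\log n\rfloor,\qquad a_*^2=c_7\ell/(C_0n).
\]
Then $C_0na^2=c_7N\ell$ for every $j$, and $O(\ell\sqrt{\log n})$ values of $j$ are exceptional. For $s>0$ and $i\in\mathbb N$, put
\[
j:=\Big\lfloor\frac{\log_2(n/\ell)}{2s+1}\Big\rfloor-i.
\]
Within a bounded range of $s$, each value of $j$ corresponds to a set of measure $O(1/\log n)$. The exceptional $s$ in this range thus have measure $O(\ell/\sqrt{\log n})$, which is summable along $n=2^{2^m}$. For almost every $s$ and every $i$, the index $j$ is therefore eventually non-exceptional along this sequence.

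Finally, $aN^s\le C2^{-i/2}$, so $f_{N,a}$ lies in the ball for large $i$. Also $a\asymp(\log\log n/n)^{s/(2s+1)}$, so $a\le\rho$ for large $n$. Lemma~\ref{lem:evidence}(b) completes the proof.
\end{proof}

\end{document}
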